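# How Large a Margin Makes Entity Resolution Unnecessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ data providers hold different features of the same entities, and link their tables with an error-prone entity resolution algorithm before learning a classifier. Nock et al. showed that large margins protect the classifier against a small number of wrong links, and singled out links between distinct classes as the ones to avoid. We ask how large the margin must be for wrong links *within* classes to be harmless, however many there are.

We determine the minimax classification error, up to logarithmic factors, for every $\ell_1$ margin $\gamma$, every number of peers and every number of mistakes of either kind. With two peers, $m$ examples and $T$ within-class mistakes, the error is $1/m$ if $\gamma>1/2$, $(1+\min\{T,\sqrt m\})/m$ if $1/3<\gamma\le 1/2$, and $(1+T)/m$ if $\gamma\le 1/3$. With $k$ peers that know the classes, entity resolution can be skipped exactly when $\gamma>(k-1)/(k+1)$. A learner that must output a linear classifier needs margin $(k-1)/k$. For Euclidean margins the two critical values are the same, capped at $1/\sqrt2$.

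## 1 Introduction

In federated learning over a vertical partition, several peers record different features of a common set of entities. Before a classifier can be trained on all features, the rows of their tables have to be matched. This step, *entity resolution*, often relies on noisy identifiers and makes mistakes.

Hardy et al. [8] and Nock et al. [10, 11] initiated the study of what these mistakes do to learning. Two messages stand out in [10]. First, large margins bring *immunity*: an example on which the ideal linear classifier has a large margin keeps its class after training on mislinked data. Second, mistakes between classes matter most, and experiments show clear gains from matching within classes only.

These guarantees are sufficient conditions for particular learners. In [10], unless the confused records are nearly identical, they allow $O(\sqrt m)$ mistakes among $m$ examples, even when no mistake crosses classes. But an algorithm that matches within classes on weak identifiers may get almost every link wrong. This raises the question:

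> *how large a margin makes learning immune to any number of mistakes within classes?*

Existing results do not settle it. One can treat mislinked rows as arbitrary corruptions, for which the optimal error is proportional to the corrupted fraction [5, 3]. This forgets that a permutation leaves each peer's table intact. One can also discard the links and keep each peer's class-conditional distribution. If nothing else is known, the minimax decision then uses a single peer [6]. This forgets the margin.

**Our contribution —** We assume that some linear classifier has margin $\gamma$ on most of the distribution, and let entity resolution be arbitrary within a budget of mistakes. We obtain:

- (i) the minimax error for $\ell_1$ margins, up to logarithmic factors, jointly in the sample size, the fraction of examples below the margin and the numbers of mistakes within and between classes;
- (ii) the larger critical margin for learners that output a linear classifier, as all those of [10] do;
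- (iii) both critical margins in the Euclidean geometry, for any number of peers.

The answer to (i) is governed by one integer, which we call the *quorum*. It is the number of peers that the margin forces to be individually sure of an example's class. If the quorum is a majority, within-class mistakes are free. If it is zero, they cost as much as arbitrary corruptions. In between, they can raise the other sources of error to their square root, and can do no more.

Section 2 gives definitions and Section 3 explains the quorum. Sections 4, 5 and 6 present (i), (ii) and (iii). Section 7 discusses related work and concludes. All proofs are in the Appendix.

## 2 Definitions

**Supervised learning, margins —** Let $[n]=\{1,\dots,n\}$. There are $k\ge2$ peers. An observation $x=(x^1,\dots,x^k)$ has one block $x^j\in\mathbb R^d$ per peer, and a class $y\in\{-1,1\}$. The margin of $\theta=(\theta^1,\dots,\theta^k)$ on $(x,y)$ is $y\theta^\top x$. We use two normalizations, under both of which margins lie in $[-1,1]$:

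- **(B)** $\|x\|_\infty\le1$ and $\|\theta\|_1\le1$, as in boosting, the learner used in the experiments of [10];
- **(E)** $\|x^j\|_2\le1$ for all $j$ and $\|\theta\|_2\le1/\sqrt k$, the Euclidean margin when each peer scales its own block.

For $\gamma\in(0,1]$ and $\ell\in[0,1]$, let $\mathcal P(\gamma,\ell)$ be the set of distributions for which some $\theta$ satisfies $\Pr[y\theta^\top x<\gamma]\le\ell$. Given this ideal classifier $\theta$, an example is *good* if its margin is at least $\gamma$.

**Federated learning —** The ideal sample $S=((x_i,y_i))_{i\in[m]}$ is drawn i.i.d. from some $P\in\mathcal P(\gamma,\ell)$. Peer 1, the *anchor*, holds the classes. A *resolver* sees $S$ and picks permutations $\pi_2,\dots,\pi_k$ of $[m]$, possibly at random. The learner receives the sample $\hat S$ with rows
$$(\hat x_i,y_i),\qquad \hat x_i=(x_i^1,x^2_{\pi_2(i)},\dots,x^k_{\pi_k(i)}).$$
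Row $i$ is *mislinked* if $\pi_j(i)\neq i$ for some $j$. It is a *class mismatch* if $y_{\pi_j(i)}\ne y_i$ for some $j$. The resolver may create at most $T$ mislinked rows, of which at most $T_+\le T$ are class mismatches. We set
$$\eta=T/m,\qquad \eta_+=T_+/m.$$
Nock et al. count transpositions instead. A product of $T$ transpositions, $T_+$ of them between classes, fits our budgets $2T$ and $2T_+$.

The *local view* of peer $j$ is the list of pairs $(\hat x_i^j,y_i)$. It is that peer's true labelled table, reordered, with at most $T_+$ labels flipped. No label is flipped for the anchor.

**Minimax error —** A learner knows $\gamma,\ell,T,T_+$ and maps $\hat S$, possibly at random, to a real function $h$. We study
$$R=\inf_{\text{learner}}\ \sup_{P,\ \text{resolver}}\ \Pr[y\,h(x)\le0],$$
where the probability is over training and a fresh example $(x,y)\sim P$. We write $R_{\rm lin}$ when $h$ must have the form $w^\top x+b$, with no constraint on $w$ or $b$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $k$ and $\gamma$.

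**Key parameters for our results —** For $s\in[k]$, let $\gamma_s=1-2/(k+s)$. These values increase from $\gamma_1=\frac{k-1}{k+1}$ to $\gamma_k=\frac{k-1}{k}$.

> **Definition.** The **quorum** $r$ is the number of $s\in[k]$ such that $\gamma>\gamma_s$.

The error level without linking mistakes is $\nu=\ell+1/m$. Our upper bounds use $\bar\nu=\ell+\Lambda/m$, where $\Lambda=\ln(2m)\ln(2d)$ under (B) and $\Lambda=\ln(2m)$ under (E).

## 3 Large margins imply a quorum of sure peers

Under either normalization, there are weights $\lambda_j\ge0$ summing to one such that the local score $U_j=(\theta^j)^\top x^j$ always satisfies $|U_j|\le\lambda_j$. Let $\tau_j=1-\gamma-\lambda_j$. The other peers contribute at most $1-\lambda_j$ to a margin, so good examples satisfy $yU_j\ge-\tau_j$. Hence, on good examples and for $\sigma=\pm1$,
$$\sigma U_j>\tau_j\ \Longrightarrow\ y=\sigma. \tag{1}$$
Fix a slack $\delta>0$. Peer $j$ is *sure* of an example if $yU_j\ge\tau_j+\delta$. It is *dominant* if $\tau_j\le-\delta/2$, in which case it classifies all good examples alone, with margin $\delta/2$.

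**Lemma 1.** *Suppose that $r\ge1$ and $k\delta\le2-(k+r)(1-\gamma)$. Then some peer is dominant, or every good example has at least $r$ sure peers. If $r=k$, some peer is dominant.*

(Proof in Appendix, Section A.) Which peers are sure depends on the example. Take two peers, a fair class $y$, and $x$ equal to $(y,0)$ or $(0,y)$ with equal probabilities. The margin is $1/2$, each peer alone has error at least $1/4$, and one of the two is always sure.

Without links, a peer may be unable to identify $\theta^j$. However, (1) says that the region where it is sure of a class is a halfspace containing almost no example of the other class. The peer can recognize such halfspaces in its local view, and learn to be right on *all* of them at once.

## 4 The minimax error after entity resolution

Define
$$\Phi=\nu+\eta_++\min\{\eta,\Psi\},\qquad
\Psi=\begin{cases}0&\text{if } 2r>k,\\ \sqrt{\nu}&\text{if } 2r=k,\\ \sqrt{\nu+\eta_+}&\text{if } 0<2r<k,\\ 1&\text{if } r=0.\end{cases}$$
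Let $\bar\Psi$ be $\Psi$ with $\bar\nu$ in place of $\nu$. We read $0\ln(e/0)$ as $0$.

**Theorem 2.** *Under (B) or (E), for all values of the parameters,*
$$R\ \lesssim\ \bar\nu+\eta_+\ln(e/\eta_+)+\min\{\eta,\bar\Psi\}\ \lesssim\ \Lambda\Phi .$$

(Proof in Appendix, Section B.) The bound $\bar\nu+\eta$ comes from minimizing the empirical error on $\hat S$. The bounds that do not involve $\eta$ come from the following algorithm, which uses local views only.

> **Algorithm QuorumVote** (for $r\ge1$)
>
> 1. If one peer alone has a linear classifier with small error on its local view, return it.
> 2. Otherwise, each peer $j$ learns two predictors. The *bold* predictor $g_j$ always answers, and is accurate on every nearly pure halfspace. The *cautious* predictor $h_j$ may abstain, is rarely wrong anywhere, and rarely abstains on a nearly pure halfspace.
> 3. If $2r>k$, return the majority of $g_1,\dots,g_k$. If $2r=k$, follow $h_1$, and take the majority of $g_2,\dots,g_k$ when it abstains. If $2r<k$, follow the first $h_j$ that does not abstain.

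Each of the four cases of $\Psi$ is tight.

**Theorem 3.** *Under (B), if $d\ge2m+3$, then $R\gtrsim\Phi$. If $r=0$, then $R\gtrsim\eta$ holds as soon as $d\ge5$.*

(Proof in Appendix, Section C.) We draw three consequences under (B).

First, take $\ell=T_+=0$ and $T=m$. This covers peers who know the classes and do no entity resolution at all. For fixed $d\ge5$, the minimax error vanishes with $m$ **if and only if** $\gamma>(k-1)/(k+1)$. The critical margin increases with the number of peers.

Second, for two peers and $\ell=T_+=0$, we get the three rates in the abstract. For $1/3<\gamma\le1/2$, each of the first $\sqrt m$ mistakes costs as much as a corrupted example, and all further mistakes are free.

Third, errors can compound. With three peers and $1/2<\gamma\le3/5$, let $\ell=0$ and let $m$ be large. A budget $\eta=\eta_+$ causes error about $\eta_+$. Unlimited within-class mistakes with $\eta_+=0$ cause vanishing error. The two together cause error $\sqrt{\eta_+}$. This never happens with two peers, because the anchor's exact labels break the tie.

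## 5 Linear classifiers need larger margins

QuorumVote outputs a nonlinear classifier although the ideal one is linear. This cannot be avoided.

**Theorem 4.** *Under (B) or (E), $R_{\rm lin}\lesssim\bar\nu+\eta$. If $\gamma>(k-1)/k$, then $R_{\rm lin}\lesssim\bar\nu+\eta_+$. Under (B), if $\gamma<(k-1)/k$ and $d$ exceeds a constant depending on $k$ and $\gamma$, then $R_{\rm lin}\gtrsim\eta$, even for $\ell=T_+=0$.*

(Proof in Appendix, Section D.) By Lemma 1, margins above $(k-1)/k$ force one peer to be able to classify alone. So, apart from the boundary value, linear models are guaranteed immunity to within-class mistakes only at margins where federation is not needed. For $\frac{k-1}{k+1}<\gamma<\frac{k-1}{k}$, $\ell=T_+=0$ and constant $\eta$, every choice of loss and regularizer has constant worst-case error, while the error of QuorumVote vanishes.

## 6 Euclidean margins and the mean operator

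Under (E) a second mechanism appears. The mean operator $\hat\mu=\frac1m\sum_iy_i\hat x_i$ [13] is unchanged by within-class permutations, as noted in [10]. For very large margins it is itself an accurate classifier. This is the only change to the two critical values.

**Theorem 5.** *Under (E), the following hold.*

*(a) If $\gamma>1/\sqrt2$, then $R_{\rm lin}\lesssim\ell+\eta_+$.*

*(b) If $\gamma<1/\sqrt2$, $\gamma\le\frac{k-1}{k+1}$ and $d\ge2$, then $R\gtrsim\eta$.*

*(c) If $\gamma<\min\{\frac{k-1}{k},\frac1{\sqrt2}\}$ and $d$ exceeds a constant depending on $k$ and $\gamma$, then $R_{\rm lin}\gtrsim\eta$.*

*(d) If $k=2$, $1/3<\gamma\le1/\sqrt6$ and $d>m$, then $R\gtrsim\min\{\eta,\sqrt\nu\}$.*

(Proof in Appendix, Section E.) The lower bounds hold even for $\ell=T_+=0$. With Theorems 2 and 4, the critical margin for skipping entity resolution is therefore:

| | any classifier | linear classifier |
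|---|---|---|
| (B) | $\frac{k-1}{k+1}$ | $\frac{k-1}{k}$ |
| (E) | $\min\{\frac{k-1}{k+1},\frac1{\sqrt2}\}$ | $\min\{\frac{k-1}{k},\frac1{\sqrt2}\}$ |

Under (E), the quorum sets the critical margin for up to five peers, and the mean operator sets it from six peers on.

## 7 Discussion and conclusion

Our results delimit the immunity discovered in [8, 10]. For $\ell_1$ margins they can be summarized as follows:

> *matching within classes is all that learning needs from entity resolution exactly when the margin forces some peer to be sure of each example.*

Below that margin, getting the classes right improves the worst-case error by logarithmic factors at most. Larger guaranteed gains there would need further assumptions on the data or the resolver.

The closest works are [8, 10, 11], which give conditions for a regularized linear classifier to converge to its mistake-free version. We study classification error for all learners and all numbers of mistakes, with matching lower bounds. Patrini et al. [12] learn from labelled tables without linking them. Their guarantee concerns the square loss and improves as shared features become more discriminating, whereas we use no shared features.

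Learning from local views is related to restricted focus of attention [2] and to learning with erasures [9]. In the latter, any set of features is sometimes observed jointly, and every positive margin is learnable. Lower bounds in that literature match the observable statistics of two problems with conflicting labels, and ours follow this plan. An added difficulty is that our tables describe the *same* entities, so their sampling fluctuations can reveal which values occur together. Lemma 8 shows how a resolver hides them.

We leave two questions open. (1) What are the exact Euclidean rates between the critical values, beyond Theorem 5(d)? We also do not settle the boundary cases $\gamma=1/\sqrt2$ under (E) and $\gamma=(k-1)/k$ for linear classifiers. (2) Can QuorumVote be made practical? It enumerates a dictionary of linear forms. For fixed $k$ and $\gamma$ this takes polynomial time under (E) and quasi-polynomial time under (B), with exponents that grow near the thresholds.

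## References

[1] R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63, 2006.

[2] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. Syst. Sci.*, 56, 1998.

[3] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[4] A. Blum. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26, 1997.

[5] N. Bshouty, N. Eiron and E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.*, 288, 2002.

[6] H. de Oliveira, Y. Ishii and X. Lin. Robust merging of information. Working paper, 2021.

[7] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[8] S. Hardy, W. Henecka, H. Ivey-Law, R. Nock, G. Patrini, G. Smith and B. Thorne. Private federated learning on vertically partitioned data via entity resolution and additively homomorphic encryption. arXiv:1711.10677, 2017.

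[9] Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.

[10] R. Nock, S. Hardy, W. Henecka, H. Ivey-Law, G. Patrini, G. Smith and B. Thorne. Entity resolution and federated learning get a federated resolution. arXiv:1803.04035, 2018.

[11] R. Nock, S. Hardy, W. Henecka, H. Ivey-Law, J. Nabaglo, G. Patrini, G. Smith and B. Thorne. The impact of record linkage on learning from feature partitioned data. *ICML*, 2021.

[12] G. Patrini, R. Nock, S. Hardy and T. Caetano. Fast learning from distributed datasets without entity matching. arXiv:1603.04002, 2016.

[13] G. Patrini, R. Nock, P. Rivera and T. Caetano. (Almost) no label no cry. *NIPS*, 2014.

[14] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

[15] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26, 1998.

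[16] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

## Appendix: table of contents

- A. Proof of Lemma 1
- B. Proof of Theorem 2
- C. Proof of Theorem 3
- D. Proof of Theorem 4
- E. Proof of Theorem 5

### A Proof of Lemma 1

Let $\Delta=1-\gamma$. If no peer is dominant, then
$$2\lambda_j<2\Delta+\delta\quad\text{for all } j.\tag{2}$$
When $r=k$, summing (2) gives $2<2k\Delta+k\delta\le2$, a contradiction.

In general, consider a good example and let $d_j=\lambda_j-yU_j\ge0$, so that $\sum_jd_j\le\Delta$. A peer that is not sure satisfies $2\lambda_j<\Delta+d_j+\delta$. Suppose that $k-r+1$ peers are not sure. We sum this inequality over them, and (2) over the $r-1$ others:
$$2<(k-r+1)\Delta+\Delta+2(r-1)\Delta+k\delta=(k+r)\Delta+k\delta\le2 .$$
This is again a contradiction. ∎

### B Proof of Theorem 2

We discretize the local scores, build the two local predictors, and then analyze the vote. Fix $\delta\in(0,\gamma/k]$, depending only on $k$ and $\gamma$, that meets the condition of Lemma 1 if $r\ge1$.

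If $X$ is binomial with mean $mp$, then $\mathbb Ee^{X}\le e^{2mp}$ and $\mathbb Ee^{-X}\le e^{-mp/2}$. Consider any $K$ events fixed independently of $S$. It follows that, with probability at least $1-1/m$, their probabilities $p$ and their frequencies $\hat p$ in $S$ all satisfy
$$\hat p\le2p+\frac{2\ln(2mK)}m,\qquad p\le2\hat p+\frac{2\ln(2mK)}m.\tag{3}$$
We discard finitely many failure events of probability at most $1/m$. They add $\lesssim\bar\nu$ to the error.

#### B.1 A finite dictionary

The next lemma uses the standard sparsification [15] and random projection [1] arguments.

**Lemma 6.** *One can draw, independently of $S$, a set $\mathcal F$ of linear forms on $\mathbb R^d$ with $\ln|\mathcal F|\lesssim\Lambda$ and the following property. For every $P$ and $\theta$, with probability at least $1-1/m$, there are $f_1,\dots,f_k\in\mathcal F$ such that $P(\max_j|f_j(x^j)-U_j|>\delta/4)\le1/m$.*

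*Proof.* Under (B), let $\mathcal F$ consist of all averages of $n=\lceil32\delta^{-2}\ln(2km)\rceil$ signed coordinates, so $|\mathcal F|\le(2d)^n$. Each $\theta^j$ is the mean of a random signed basis vector. By Hoeffding's inequality, the average of $n$ independent copies misses $U_j$ by more than $\delta/4$ at a given $x$ with probability at most $1/(km)$. Averaging over $x$ shows that suitable $f_j$ exist.

Under (E), draw an $n\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/n)$ entries. For fixed $w$ and $t\in(0,1)$, the chi-square tail bound gives
$$\Pr\big[\,|\|\Pi w\|^2-\|w\|^2|>t\|w\|^2\big]\le2e^{-nt^2/8}.$$
Apply it with $t=\delta/8$ to $\theta^j$, $x^j$ and $\theta^j\pm x^j$. For a suitable $n\lesssim\ln(2m)$, except with probability $1/(km^2)$, the vectors $\Pi\theta^j$ and $\Pi x^j$ have norms at most 2 and inner product within $\delta/8$ of $U_j$. Let $\mathcal F$ consist of the forms $v\mapsto w^\top\Pi v$, with $w$ in a $\delta/16$-net of the radius-2 ball of size at most $(1+64/\delta)^n$. Define $f_j$ by the net point closest to $\Pi\theta^j$, and apply Markov's inequality over $\Pi$. ∎

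From now on we condition on such an $\mathcal F$. An example is *regular* if it is good and $|f_j(x^j)-U_j|\le\delta/4$ for all $j$. Irregular examples have probability at most $\nu$.

A *rule* is a pair $(G,\sigma)$, where $\sigma=\pm1$ and $G=\{v:\sigma f(v)>t\}$, with $f\in\mathcal F$ and $t\in\frac\delta2\mathbb Z\cap[-2,2]$. Its *error* for peer $j$ is $P(x^j\in G,\ y\neq\sigma)$. The number $M$ of rules satisfies $\ln M\lesssim\Lambda$.

Choosing $f=f_j$ and a grid point $t\in[\tau_j+\delta/4,\tau_j+3\delta/4)$ gives two rules $(G_{j,\sigma},\sigma)$. On a regular example, $x^j\in G_{j,\sigma}$ implies $y=\sigma$ by (1). Hence both rules have error at most $\nu$. Moreover, on a regular example,
$$\text{peer } j \text{ is sure}\ \Longrightarrow\ x^j\in G_{j,y}.\tag{4}$$

#### B.2 The two local predictors

Let $\eta_1=0$ and $\eta_j=\eta_+$ for $j\ge2$. Part (a) below uses the specialists algorithm [4, 7] with an online-to-batch conversion, as in multi-group learning [16], and adds a union bound over label flips. Part (b) is a greedy decision list that abstains, in the spirit of reliable learning [14].

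**Lemma 7.** *From its local view, peer $j$ can learn $g_j$ with values in $\{-1,1\}$ and $h_j$ with values in $\{-1,0,1\}$ such that every rule $(G,\sigma)$ of error at most $\nu$ satisfies*

*(a) $\Pr[x^j\in G,\ g_j(x^j)\ne y]\lesssim\bar\nu+\eta_j\ln(e/\eta_j)$,*

*(b) $\Pr[h_j(x^j)=-y]+\Pr[x^j\in G,\ h_j(x^j)=0]\lesssim\sqrt{\bar\nu+\eta_j}$.*

*Proof.* (a) Shuffle the local view uniformly. The blocks $v_1,\dots,v_m$ with their *true* classes $y'_1,\dots,y'_m$ are then i.i.d. The observed labels differ from these classes on a set of at most $\eta_jm$ positions, which may depend on the whole sample.

Give each rule weight 1. At time $t$, let $g^{(t)}(v)$ be the weighted majority of the signs of the rules whose region contains $v$, with ties resolved as $+1$. If $g^{(t)}(v_t)$ differs from the observed label, update the rules whose region contains $v_t$. Multiply the weight by $3/2$ if the rule agrees with that label, and by $1/2$ otherwise. Output $g_j=g^{(t)}$ for a uniform $t\in[m]$.

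The total weight never increases. So a rule that is promoted $\alpha$ times and demoted $\beta$ times satisfies $(3/2)^\alpha2^{-\beta}\le M$, whence $\alpha+\beta\le3\ln M+3\beta$. Let $W$ count the times with $v_t\in G$ and $y'_t\ne\sigma$. Then $\mathbb EW\le m\nu$ and $\beta\le W+\eta_jm$. Therefore
$$Z:=\sum_t\mathbf 1[v_t\in G,\ g^{(t)}(v_t)\ne y'_t]\le3\ln M+3W+4\eta_jm .$$

Let $Y=\sum_tP(x^j\in G,\ g^{(t)}(x^j)\ne y)$. For a *fixed* $F\subseteq[m]$, let $Y^F,Z^F$ be the same quantities for the run with labels flipped on $F$. In that run, $g^{(t)}$ depends only on the first $t-1$ examples. A Bernoulli variable $X$ of mean $p$ has $\mathbb Ee^{p/2-X}\le1$, so successive conditioning gives $\mathbb E\exp(Y^F/2-Z^F)\le1$. By Jensen's inequality,
$$\mathbb E[Y/2-Z]\le\mathbb E\max_{|F|\le\eta_jm}(Y^F/2-Z^F)\le\ln\sum_{i\le\eta_jm}\binom mi\le m\eta_j\ln(e/\eta_j).$$
The probability in (a) is $\mathbb EY/m$, which proves the claim.

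(b) Let $\varepsilon=\bar\nu+\eta_j$. We may assume $\varepsilon\le1$. By (3), there is a constant $C$ such that every rule of error at most $\nu$ has empirical error at most $C\varepsilon$ on the local view. Call a rule *admissible* if it passes this test. By (3) again, admissible rules have error $\lesssim\varepsilon$.

While some admissible rule covers at least $m\sqrt\varepsilon$ rows not yet covered, append it to a list. The list has at most $\varepsilon^{-1/2}$ rules. Let $h_j(v)$ be the sign of the first listed rule containing $v$, and $0$ if there is none. Then $h_j$ is wrong with probability $\lesssim\varepsilon^{-1/2}\cdot\varepsilon$.

Since $(G,\sigma)$ is admissible, its uncovered part has frequency below $\sqrt\varepsilon$. This frequency involves one block only, so it is the same in $S$ and $\hat S$. The uncovered part belongs to a fixed family of at most $(M+1)^{1/\sqrt\varepsilon}$ sets. By (3), its probability is $\lesssim\sqrt\varepsilon+\varepsilon^{-1/2}\Lambda/m\lesssim\sqrt\varepsilon$. ∎

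#### B.3 Finalizing the proof of Theorem 2

**Using the links —** The classifier $\sum_jf_j(x^j)$ is right on regular examples, since $k\delta/4<\gamma$. Empirical errors on $S$ and $\hat S$ differ by at most $\eta$. Minimize the empirical error on $\hat S$ over the $|\mathcal F|^k$ sums of this form. By (3),
$$R\le R_{\rm lin}\lesssim\bar\nu+\eta.\tag{5}$$
This settles $r=0$. For $r\ge1$, it remains to analyze QuorumVote.

**One peer —** Step 1 picks $(j,f)\in[k]\times\mathcal F$ with least empirical error on the local view of peer $j$. It returns $f(x^j)$ if this error is at most $C'(\bar\nu+\eta_+)$. By (3), a returned classifier has error $\lesssim\bar\nu+\eta_+$. If peer $j$ is dominant, then $yf_j(x^j)\ge\delta/4$ on regular examples. In that case (3) shows that Step 1 does return, for a large enough constant $C'$.

**The vote —** Suppose that no peer is dominant. By Lemma 1, each regular example has $r$ sure peers. By (4), Lemma 7 bounds the probability that the example is regular and a sure peer has $g_j\ne y$ or $h_j=0$. The vote errs on a regular example only in the following cases.

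- If $2r>k$, some sure peer has $g_j\ne y$.
- If $2r=k$, either $h_1=-y$, or the anchor is sure and abstains, or some sure peer $j\ge2$ has $g_j\ne y$. Indeed, when the anchor is not sure, $r$ of the $2r-1$ other peers are.
- If $0<2r<k$, some $h_j$ equals $-y$, or some sure peer abstains.

Since $\eta_1=0$, a union bound gives error $\lesssim\bar\nu+\eta_+\ln(e/\eta_+)+\bar\Psi$ in each case. Taking the better of this bound and (5) proves the first inequality. The second holds because $\bar\nu\lesssim\Lambda\nu$, and $\eta_+$ is zero or at least $1/m$. ∎

### C Proof of Theorem 3

#### C.1 Helper Lemma

All laws below have finite support, and we identify a row with its point mass. An *exchange* from laws $A_1,\dots,A_n$ to laws $B_1,\dots,B_n$ is a fixed way of permuting non-anchor blocks among $n$ rows, with the following property. It turns independent rows with laws $A_1,\dots,A_n$ into independent rows with laws $B_1,\dots,B_n$, up to order.

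A resolver *disguises $P$ as $Q$ at cost $\epsilon$* if its output on $S\sim P^m$ is within total variation distance $\epsilon$ of $Q^m$. When resolvers are composed, costs add, and so do the bounds on the numbers of rows they touch.

**Lemma 8.** *Given an exchange, let $P=\mu+p\sum_sA_s$ and $Q=\mu+p\sum_sB_s$ be probability laws, where the measure $\mu$ satisfies $\mu\ge a\sum_{s\ge2}(A_s+B_s)$ for some $a>0$. For every $\beta>0$, some resolver that only performs this exchange, and touches at most $\beta m$ rows, disguises $P$ as $Q$ at cost $n(\sqrt{2p/a}+p/\beta)$.*

*Proof.* Generate each row by first drawing a hidden type. There are $n$ *main* types of probability $p$, and type $s$ has law $A_s$ under $P$ and $B_s$ under $Q$. For each $s\ge2$ there are two *reserve* types of probability $a$, with laws $A_s$ and $B_s$. A last type accounts for the rest of $\mu$.

Let $t_s$ count the main types, and let $Z$ be the vector of counts of the others. The pair $(t,Z)$ has the same law under $P$ and $Q$. Given $t$, the vector $Z$ is multinomial with $m'=m-\sum_st_s$ trials, and each reserve type has probability $a'=a/(1-np)$.

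The resolver samples the types from their conditional law given $S$. It then performs $t_1$ exchanges on disjoint tuples, choosing the $s$-th members uniformly among the rows of main type $s$ or reserve type $A_s$. It does nothing if $nt_1>\beta m$, if there are too few such rows, or if $S$ has probability zero. The first event has probability at most $np/\beta$.

The numbers of rows attached to each law are as follows, for $s\ge2$.

| | $B_1$ | $A_s$ | $B_s$ |
|---|---|---|---|
| after the exchanges | $t_1$ | $Z_{A_s}+t_s-t_1$ | $Z_{B_s}+t_1$ |
| sample from $Q$ | $t_1$ | $Z_{A_s}$ | $Z_{B_s}+t_s$ |

Both samples are exchangeable, and in both the multiset of rows consists of independent draws given these numbers. So it suffices to couple the numbers. Given $t$, the first line is the second with $Z$ shifted by $\sum_{s\ge2}(t_s-t_1)(e_{A_s}-e_{B_s})$. A successful coupling makes the first line nonnegative, so it also ensures that there are enough rows.

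Let $Z'$ be multinomial with $m'+1$ trials and the same probabilities as $Z$. For a reserve type $i$, the law of $Z+e_i$ has density $z_i/((m'+1)a')$ with respect to that of $Z'$. This density has variance at most $1/((m'+1)a')$, so the two laws are within $\frac12((m'+1)a')^{-1/2}$. Shifting $Z$ by $\pm(e_{A_s}-e_{B_s})$ therefore changes its law by at most $((m'+1)a')^{-1/2}$.

Finally, $\mathbb E(t_s-t_1)^2=2mp$ and $\mathbb E[1/(m'+1)]\le1/((m+1)(1-np))$. By the triangle and Cauchy–Schwarz inequalities, the coupling fails with probability at most
$$\sum_{s\ge2}\mathbb E\frac{|t_s-t_1|}{\sqrt{(m'+1)a'}}\le(n-1)\sqrt{2p/a}.\qquad∎$$

**Merging and splitting —** Fix a block $o$. The *blank* $O_y$ is the row of class $y$ whose blocks all equal $yo$. The *single* $\langle j,y,v\rangle$ is $O_y$ with block $j$ replaced by $v$.

Let $C$ be a law on rows of class $y$ with independent blocks. Let $C_j$ be the law of $\langle j,y,v\rangle$, where $v$ is distributed as block $j$ of $C$. Define the signed measure
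$$\partial C=C+(k-1)O_y-\sum_jC_j .$$
Take a row from $C$ and swap each of its non-anchor blocks with the corresponding block of a separate blank $O_y$. This exchange stays within a class and yields independent rows with laws $C_1,\dots,C_k$. Now suppose that a law $Q$ satisfies, for some $j_0$,
$$Q-p\sum_jC_j\ \ge\ a\sum_{j\ne j_0}(O_y+C_j).\tag{6}$$
By Lemma 8, $Q+p\,\partial C$ can be disguised as $Q$ at cost $k(\sqrt{2p/a}+p/\beta)$, with at most $\beta m$ mislinked rows and no class mismatch.

#### C.2 The term $\min\{\eta,\Psi\}$

We may assume $2r\le k$ and $\eta>0$. Set
$$\varepsilon=\begin{cases}\max\{\ell,1/m\}&\text{if }2r=k,\\ \max\{\ell,1/m,\eta_+\}&\text{if }0<2r<k,\\ 1&\text{if }r=0,\end{cases}$$
and $N=\lceil\varepsilon^{-1/2}\rceil\le m$. Then $1/N\gtrsim\Psi$ and $1/N^2\le\varepsilon$. Let $c=1/(8k)$, let $\zeta\le c/2$ be a small constant depending on $k$, and put
$$b=\zeta/N^2,\qquad p=\zeta^2\min\{\eta,1/N\}.$$
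Choose disjoint sets $I_+,I_-$ of $r$ peers each. If $2r<k$, choose both so as to avoid the anchor.

Take $o=(1,\dots,1)$. For $v\in[N]$ let $\phi(v)=(e_v,-e_v,1,-1,0)\in\mathbb R^{2N+3}$, padded with zeros, and let $\phi(0)=0$. We abbreviate $\langle j,y,\phi(v)\rangle$ to $\langle j,y,v\rangle$.

**The reference law —** For each $j$ and $y$, the law $Q$ gives mass $c$ to $\langle j,y,0\rangle$. For $v\in[N]$, it gives $\langle j,y,v\rangle$ mass $b$ if $j\in I_{-y}$, and mass $c/N$ otherwise. The two blanks share the rest equally, so each has mass at least $1/4$.

**The scenarios —** A scenario consists of a sign $\sigma$ and values $z_j\in[N]$ for $j\in I_\sigma$. Let $C$ be the law of $((\phi(z_1),\dots,\phi(z_k)),\sigma)$ when the remaining $z_j$ are independent and uniform in $[N]$. With $u=1/(k+r+1)$, the ideal classifier uses one coordinate per peer:

- for $j\in I_\sigma$, weight $2u$ on the coordinate equal to $\sigma$ on $\phi(z_j)$ and to $0$ on all other $\phi(v)$;
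- for one peer outside $I_\sigma$, weight $2u$ on a coordinate equal to $0$ on all $\phi(v)$;
- for the $k-r-1$ other peers, weight $u$ on a coordinate equal to $\sigma$ on $\phi(1),\dots,\phi(N)$.

The weights sum to one. Blanks have margin 1, and rows from $C$ have margin $1-2u=\gamma_{r+1}\ge\gamma$. All singles in $Q$ have margin at least $1-2u$, except the $r$ *bad* singles $\langle j,-\sigma,z_j\rangle$ with $j\in I_\sigma$. Each of these has mass $b$.

If $r=0$ or $\varepsilon=\ell$, the bad singles have total mass at most $\ell$, and we set $H=0$. Otherwise we remove them by setting
$$H=b\sum_{j\in I_\sigma}\big(\langle j,\sigma,z_j\rangle+\langle j,-\sigma,0\rangle-\langle j,-\sigma,z_j\rangle-\langle j,\sigma,0\rangle\big).$$
In both cases $Q+H$ is a probability law, and $Q+H\ge(\zeta/N)\sum_jC_j$. Hence
$$P=Q+H+p\,\partial C$$
is a probability law in $\mathcal P(\gamma,\ell)$, and $P\ge pC$.

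**The resolver —** Condition (6) holds for $Q+H$ with $a=\zeta/(2N)$. Taking $\beta=\eta/2$, we disguise $P$ as $Q+H$ at cost at most $k(2\sqrt\zeta+2\zeta^2)$. If $H\ne0$, two cases remain.

*Case 1: $\varepsilon=1/m$.* The laws $(Q+H)^m$ and $Q^m$ are already within $2rbm\le k\zeta$.

*Case 2: $\varepsilon=\eta_+$ and $2r<k$.* No peer $j\in I_\sigma$ is the anchor. Swapping block $j$ is thus an exchange from $A_1=\langle j,\sigma,z_j\rangle$, $A_2=\langle j,-\sigma,0\rangle$ to $B_1=\langle j,-\sigma,z_j\rangle$, $B_2=\langle j,\sigma,0\rangle$. Apply Lemma 8 once for each such $j$, with mass $b\le\zeta\eta_+$, $a=c/2$ and $\beta=\eta_+/k$. This disguises $Q+H$ as $Q$ at cost at most $k(2\sqrt{\zeta/c}+k\zeta)$. It touches at most $T_+/2$ rows, and only these can be class mismatches.

Both budgets are respected. For small enough $\zeta$, every scenario is disguised as $Q$ at cost at most $1/4$.

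**The error —** Draw the scenario uniformly, and a test example from its law $C$. The observation is then uniform on $\phi([N])^k$ and independent of its class $\sigma$, which is a fair sign. A learner trained on $Q^m$ errs on it with probability at least $1/2$. Trained on $\hat S$, it errs with probability at least $1/4$. Thus $R\ge p/4\gtrsim\min\{\eta,\Psi\}$. When $r=0$ we have $N=1$, so $d\ge5$ suffices.

#### C.3 Finalizing the proof of Theorem 3

Put mass $\ell$ on $x=0$ with a fair class, and the rest on one example of margin 1. This gives $R\ge\ell/2$.

It remains to show $R\gtrsim(T_++1)/m$. Let $\omega$ be uniform in $[d]$, let $p=(T_++1)/(4m)$, and let peers $3,\dots,k$ hold zeros. With probability $1-p$, an example has $x^1=x^2=(1,\dots,1)$ and $y=1$. Otherwise it is *special*: $x^1=0$, $x^2$ is uniform in $\{-1,1\}^d$, and $y=x^2_\omega$. Coordinate $\omega$ of peer 2 has margin 1.

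By Markov's inequality, there are at most $T_+$ special rows with probability at least $3/4$. The resolver then permutes their second blocks uniformly at random. Condition on this event and on the positions of these rows. Their observed blocks form a uniform sign matrix independent of $\omega$, and their classes are a uniform rearrangement of column $\omega$. So the posterior of $\omega$ is uniform on the set $\Omega$ of columns whose sum equals the sum of these classes.

At most $m+1\le d/2$ columns have a sum shared with no other column, so $|\Omega|\ge2$ with probability at least $1/2$. On a special test example, let $q$ be the fraction of coordinates in $\Omega$ equal to 1. When $|\Omega|\ge2$, any prediction errs with probability at least $\mathbb E[q(1-q)]=(1-1/|\Omega|)/4\ge1/8$. Thus $R\ge3p/64$.

Averaging the three lower bounds gives $R\gtrsim\Phi$. ∎

### D Proof of Theorem 4

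The first upper bound is (5). If $\gamma>(k-1)/k$, then $r=k$ and some peer is dominant. Returning the best single-peer form of Section B.3 then gives the second.

For the lower bound we prove a lemma that also serves in Section E. Fix distinct blocks $v_1,\dots,v_L$ and $v_{L+1}=o$. Call an observation $z$ *safe* for $\theta$ if $\theta^\top z\ge\gamma$, so that $(yz,y)$ is good for both signs $y$. Call $\theta$ *compatible* with the list if:

- $(o,\dots,o)$ is safe;
- every $i\le L$ has a *helper* $i'>i$ such that all observations with one block $v_i$ and $k-1$ blocks $v_{i'}$ are safe.

**Lemma 9.** *For every $\epsilon>0$ there is $c_0=c_0(k,L,\epsilon)>0$ such that, for every $\eta\in(0,1]$, some law $Q$ has the following property. Let $\theta$ be compatible, let $z\in\{v_1,\dots,v_L\}^k$ be safe for $\theta$, and let $\sigma=\pm1$. Then there is a law $P$, supported on examples that are good for $\theta$, which gives mass at least $c_0\eta$ to $(\sigma z,\sigma)$. It can be disguised as $Q$ at cost $\epsilon$, with at most $\eta m$ mislinked rows and no class mismatch.*

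*Proof.* Let $\zeta\le1/(8k)$ and $q_i=\zeta^{L+1-i}\eta$ for $0\le i\le L$. For $i\in[L]$, the law $Q$ gives mass $q_i$ to each single $\langle j,y,yv_i\rangle$, which we say has *level* $i$. The blanks share the rest equally, so each has mass at least $1/4$.

We build $P$ from $Q$ by a sequence of merges. At level 0, add $q_0\,\partial C$ with $C=(\sigma z,\sigma)$. Then treat the levels $i=1,\dots,L$ in order. If the helper of $i$ is $L+1$, the singles of level $i$ are good and we leave them. Otherwise, for each $j$ and $y$, let $p\le q_i$ be the remaining mass of $\langle j,y,yv_i\rangle$. Add $p\,\partial C$, where $C$ is the good row of class $y$ with block $yv_i$ at peer $j$ and $yv_{i'}$ elsewhere. This removes that single entirely.

Before its level is treated, a single of level $i$ loses mass at most $2k\sum_{h<i}q_h\le4k\zeta q_i\le q_i/2$. So all intermediate measures are probability laws. The final one, $P$, has only good rows, and gives mass at least $q_0$ to $(\sigma z,\sigma)$.

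By the same bound, each merge at level $i$ satisfies (6) with $a=q_{i+1}/2$ and $j_0=j$, or any $j_0$ at level 0. There are at most $K=2kL+1$ merges. Undo them in reverse order, each with $\beta=\eta/K$. The total cost is at most $Kk(2\sqrt\zeta+K\zeta)$, which is below $\epsilon$ for small $\zeta$. Take $c_0=\zeta^{L+1}$. ∎

**Examples that no linear classifier fits —** Suppose that $\theta_1,\dots,\theta_n$ are compatible with one list, that $z_\omega\in\{v_1,\dots,v_L\}^k$ is safe for $\theta_\omega$, and that $\sum_\omega z_\omega=0$. Every affine $h$ satisfies $\sum_{\omega,\sigma}\sigma h(\sigma z_\omega)=0$, so it errs on one of the $2n$ examples $(\sigma z_\omega,\sigma)$.

Apply Lemma 9 with $\epsilon=1/(4n)$. A linear learner trained on $Q^m$ errs on some fixed one of these examples with probability at least $1/(2n)$. Under the corresponding $P$ and resolver, it errs on that example with probability at least $1/(4n)$. Thus
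$$R_{\rm lin}\ge c_0\eta/(4n).\tag{7}$$

Under (B), let $o=(1,\dots,1)\in\mathbb R^n$. For $\omega\in[n]$, let $v_\omega$ have coordinate $\omega$ equal to 1 and all others equal to $-1/(n-1)$. Take $\theta_\omega=(e_\omega,\dots,e_\omega)/k$ and $z_\omega=(v_\omega,\dots,v_\omega)$. Then $\theta_\omega^\top z_\omega=1$ and $\sum_\omega z_\omega=0$. Each $\theta_\omega$ is compatible, with $o$ as every helper, provided that $k-1-1/(n-1)\ge k\gamma$. This holds for large $n$ when $\gamma<(k-1)/k$, and (7) concludes. ∎

### E Proof of Theorem 5

**(a)** For a good example, $yx/\sqrt k$ has norm at most 1 and component at least $\gamma$ along $\theta$. Two such vectors have inner product at least $\rho=2\gamma^2-1>0$.

Each block of $\hat\mu$ is within $2\eta_+$ of its value on $S$. Let $b$ be the fraction of examples of $S$ that are not good. Every good test example satisfies
$$y\hat\mu^\top x/k\ge(1-b)\rho-b-2\eta_+\ge\rho-2(b+\eta_+).$$
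Since $\mathbb Eb\le\ell$, Markov's inequality gives $R_{\rm lin}\le\ell+2(\ell+\eta_+)/\rho$.

**(b) and (c)** Let $\varphi=\arcsin\gamma<\pi/4$. In $\mathbb R^n$, take a unit vector $o$ and unit vectors $w_1,\dots,w_n$ orthogonal to it, with sum zero and pairwise inner products $-1/(n-1)$. Put
$$v(\alpha,\omega)=o\cos\alpha+w_\omega\sin\alpha .$$
Let all blocks of $\theta_\omega$ equal $v(\varphi,\omega)/k$, and all blocks of $z_\omega$ equal $w_\omega$. Then $\|\theta_\omega\|_2=1/\sqrt k$ and $\theta_\omega^\top z_\omega=\gamma$. The observation $(o,\dots,o)$ is safe because $\cos\varphi>\gamma$. Assume that
$$k-1-\frac{\gamma}{n-1}\ge k\gamma.\tag{8}$$

Let $h=\varphi/J$ for a large integer $J$. List the blocks $v(\alpha,\omega')$, $\omega'\in[n]$, by decreasing $\alpha\in\{\pi/2,\varphi,\varphi-h,\dots,h\}$, and end with $o$. We check that every $\theta_\omega$ is compatible.

For $\alpha=\pi/2$, the helper $v(\varphi,\omega)$ works by (8). For $0<\alpha\le\varphi$, use the helper $v(\alpha-h,\omega)$. The resulting margin is at least $(F(\alpha)-(k-1)h)/k$, where
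$$F(\alpha)=\cos(\varphi+\alpha)+(k-1)\cos(\varphi-\alpha).$$
The function $F$ is concave on $[0,\varphi]$. It satisfies $F(0)=k\cos\varphi>k\gamma$ and $F(\varphi)=\cos2\varphi+k-1>k\gamma$. Its minimum therefore exceeds $k\gamma$, and compatibility holds once $J$ is large enough.

For (c), condition (8) holds for large $n$, and (7) applies.

For (b), take $n=2$. Then (8) reads $\gamma\le(k-1)/(k+1)$. Since $z_2=-z_1$, the examples $(z_1,1)$ and $(-z_2,-1)$ have the same observation and opposite classes. Any learner trained on $Q^m$ errs on one of them with probability at least $1/2$. Lemma 9 with $\epsilon=1/4$ gives $R\ge c_0\eta/4$.

**(d)** Here $r=1$. Repeat Section C.2 with orthonormal vectors $o,\phi(1),\dots,\phi(N)$ and $\phi(0)=0$. Give the peer $j\in I_\sigma$ the block $\theta^j=\gamma(o+\sigma\phi(z_j))$, and give the other peer $\gamma o$. Then $\|\theta\|_2^2=3\gamma^2\le1/2$. Blanks have margin $2\gamma$, and rows from $C$ have margin $\gamma$. All singles in $Q$ have margin at least $\gamma$, except the bad single $\langle j,-\sigma,z_j\rangle$. The rest of Section C.2 uses no other property of the blocks, so $R\gtrsim\min\{\eta,\sqrt\nu\}$. ∎
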